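\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lopt}{L_{\max}^{\ast}}
\newcommand{\Lpre}{L_{\max}^{\mathrm{pmtn}}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Absolute Approximation for the Unit-Time Open Shop Problem with Delivery Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of the maximum lateness in an open shop with delivery times, unit-time operations and an arbitrary number $m$ of machines. A job may skip a machine or visit it several times. Jackson's list can miss the optimum by $m-2$. We show that list scheduling does much better if the machines read a suitable list forwards while the jobs read it backwards. In time polynomial in the number of operations, we find a schedule within an additive $O(\log\ell)$ of the preemptive optimum, where $\ell$ is the length of the longest job. For processing times in $\{0,1\}$ the error is thus $O(\log m)$. Release dates change the answer. With release dates and repeated visits, the best absolute error achievable in polynomial time is $\Theta(\sqrt{\Lopt})$, unless \texttt{P=NP}.
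\end{abstract}

\section{Introduction}

\textbf{Problem description.} An instance has $n$ jobs and $m$ machines $\M_1,\dots,\M_m$, where $m$ is part of the input. Job $j$ has an integer delivery time $q_j\ge0$, and it has $p_{ij}\ge0$ operations of unit length on machine $\M_i$. Operations may be performed in any order and cannot be interrupted. Two operations sharing a job or a machine may not overlap. If $C_j$ denotes the completion time of job $j$, the goal is to minimize
\[
\Lmax=\max_j\,(C_j+q_j).
\]
We call this the \textit{unit-time open shop}. When all $p_{ij}\in\{0,1\}$, it is the non-preemptive problem $O|p_{ij}\in\{0,1\}|\Lmax$. In general it is the open shop with integer processing times and preemption at integer dates, as in school timetabling. Start times can be rounded down, so we assume that each operation occupies a \textit{slot}, slot $t$ being the interval $[t-1,t]$.

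Let $p_j=\sum_ip_{ij}\ge1$, $\ell=\max_jp_j$ and $N=\sum_jp_j$. The $N$ operations are listed one by one in the input, and ``polynomial'' refers to this encoding. We write $\Lopt$ for the optimum, and $\Lpre$ for the optimum when preemption is allowed at arbitrary real dates. Thus $\ell\le\Lpre\le\Lopt$.

Kacem and Rapine~\cite{KR} gave a polynomial time approximation scheme for $Om||\Lmax$ in which the tiny jobs are scheduled by Jackson's list, that is, by non-increasing delivery times. Their analysis of this step loses $2(m-1)$ times the length of a tiny operation. This is harmless for fixed $m$. For unit operations and equal delivery times no loss is needed at all, by K\H{o}nig's edge colouring theorem. We therefore ask: \textit{for unit operations, how much of this loss is due to the delivery times, and how much is due to Jackson's list?}

\vspace{1ex}

\textbf{Related approximation results.} For arbitrary processing times, every list schedule satisfies $\Lmax\le P+Q$, where $P=\max_i\sum_jp_{ij}$ and $Q=\max_j(p_j+q_j)$~\cite{KR}. Even for the makespan, a ratio below $5/4$ is \texttt{NP}-hard to achieve~\cite{Williamson}, and this bound was recently raised to $4/3$~\cite{FourThirds}. The following results are closer to our question.

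\begin{itemize}
\item The value $\Lpre$ can be computed by linear programming, even with release dates~\cite{ChoSahni}. The case where all $p_{ij}=1$ is polynomial~\cite{BJJ}. The unit-time open shop is \texttt{NP}-hard, since it contains the problem of colouring the edges of a bipartite multigraph so that each vertex $j$ of one side sees the colours $1,\dots,\deg(j)$~\cite{AK}. See also~\cite{EIS}.

\item Rohwedder and Schnaars~\cite{RS} round fractional schedules with deadlines, in the more general setting of coflows. They cut time into blocks of length $\tau$ and lose two slots per block. Optimizing $\tau$ gives an absolute error $O(\sqrt{\Lopt})$ for our problem. This bound and the linear bound for Jackson's list are the best earlier guarantees that we know in terms of $\Lopt$, $\ell$ or $m$.

\item Jahanjou, Rajaraman and Stalfa~\cite{JRS}, following Bansal and Kulkarni~\cite{BK}, assign the edges of a bipartite multigraph to slots so that each time interval is overloaded by $O(\log N)$ at each vertex. Such an assignment is not a schedule, and they repair it by increasing the capacities.
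\end{itemize}

\textbf{Contribution.} Our main result is a deterministic polynomial algorithm for the unit-time open shop with
\[
\Lmax\le\Lpre+O(\log\ell)
\]
(Theorem~\ref{thm:main}). The error is always $O(\log\Lopt)$, and it is $O(\log m)$ when $p_{ij}\in\{0,1\}$. This improves both earlier guarantees exponentially, with no extra capacity. The starting point is that a local form of the bound $P+Q$, minimized over all lists, is \textit{equal} to the optimum (Proposition~\ref{prop:exact}). The same method gives the exact worst-case ratio, $1+1/\mathrm{e}$, between $\Lpre$ and the larger of $Q$ and Jackson's one-machine bound (Theorem~\ref{thm:jackson}).

Kacem and Rapine conclude by pointing to release dates as a difficult extension. We prove that they do make the unit-time open shop harder. The error $O(\sqrt{\Lopt})$ remains achievable, but it is now optimal up to a constant factor, unless \texttt{P=NP} (Theorem~\ref{thm:hard}). This lower bound uses jobs that visit the same machine repeatedly.

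\vspace{1ex}

\textbf{Organization of the paper.} Section~\ref{sec:list} introduces stable list scheduling. Section~\ref{sec:log} describes and analyzes the algorithm. Section~\ref{sec:release} treats release dates, and Section~\ref{sec:conclusion} lists some open questions.

\section{Absolute Error of List Scheduling Algorithms}\label{sec:list}

We first check that the linear loss of Jackson's list is real.

\begin{proposition}
For every $m\ge2$ there is an instance with $p_{ij}\in\{0,1\}$ on which Jackson's list gives $\Lmax\ge\Lopt+m-2$.
\end{proposition}

\begin{proof}
One long job has an operation on every machine and delivery time $0$. Each machine also has $m-1$ jobs with a single operation and delivery time $1$. Jackson's list keeps the long job waiting during the first $m-1$ slots, so this job ends at time $2m-1$. If instead it visits $\M_i$ in slot $i$, all jobs can end by time $m$. Hence $\Lopt\le m+1$.
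\end{proof}

Now let $\sigma$ be a \textit{list}, that is, a total order on the operations. Machines will prefer the operations that come early in $\sigma$, and jobs those that come late. The \textit{stable list schedule} of $\sigma$ fills the slots one after the other. In each slot it applies the procedure of Gale and Shapley~\cite{GaleShapley} to the unscheduled operations:

\begin{quote}
As long as some machine has no operation on hold and has an operation not yet proposed in this slot, it proposes the first such operation in $\sigma$. Each job holds the last operation in $\sigma$ among those proposed to it, and rejects the others. When the proposals stop, the operations on hold are performed.
\end{quote}

For an operation $o$ of job $j$ on machine $\M_i$, define
\begin{align*}
P_\sigma(o)&=\text{number of operations of $\M_i$ up to and including $o$ in $\sigma$},\\
Q_\sigma(o)&=q_j+\text{number of operations of $j$ strictly after $o$ in $\sigma$},
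\end{align*}
and let $B(\sigma)=\max_o\,(P_\sigma(o)+Q_\sigma(o))$. The next proof is Galvin's argument for list edge colouring~\cite{Galvin}. The same counting has been used for packet switches~\cite{CGMP}.

\begin{proposition}\label{prop:stable}
The stable list schedule of $\sigma$ is computed in polynomial time and satisfies $\Lmax\le B(\sigma)$.
\end{proposition}

\begin{proof}
Each job and each machine has at most one operation on hold, so the schedule is feasible. There are at most $N$ slots, with at most $N$ proposals in each.

Let $o$ be an operation of job $j$, and consider a slot before the one in which $o$ is performed. If $o$ was proposed in this slot, it was rejected, so $j$ performs an operation that follows $o$ in $\sigma$. If $o$ was not proposed, its machine performs an operation that precedes $o$ in $\sigma$. The first case occurs at most $Q_\sigma(o)-q_j$ times, and the second at most $P_\sigma(o)-1$ times. Hence $o$ ends by time $P_\sigma(o)+Q_\sigma(o)-q_j$.
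\end{proof}

Because all operations of a job have the same delivery time, this bound has a converse.

\begin{proposition}\label{prop:exact}
In the unit-time open shop, $\Lopt=\min_\sigma B(\sigma)$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:stable} gives $\Lopt\le B(\sigma)$ for all $\sigma$. Conversely, let $\sigma$ order the operations by their completion times in an optimal schedule. If an operation $o$ of job $j$ ends at time $t$, then $P_\sigma(o)\le t$ and $Q_\sigma(o)\le q_j+C_j-t$. Thus $B(\sigma)\le\Lopt$.
\end{proof}

The value $B(\sigma)$ depends only on cumulative counts. We may therefore forget that the operations of a slot must form a matching. This is what prevents rounding errors from adding up over time.

\section{An Algorithm with Logarithmic Error}\label{sec:log}

\subsection{Description of the Algorithm}

Jackson's rule sorts the operations by delivery time. We sort them instead by a \textit{tail}, which also accounts for the work left in the job after the operation. An operation of job $j$ receives a tail in
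\[
S_j=\{q_j,\,q_j+1,\,\dots,\,q_j+p_j-1\}.
\]
The tails come from a linear program. It has a variable $x_{o,s}\ge0$ for each job $j$, operation $o$ of $j$ and $s\in S_j$; all other $x_{o,s}$ are zero. We minimize $H$ subject to
\begin{align}
\sum_sx_{o,s}&=1&&\text{for every operation $o$},\label{lp:one}\\
s+\sum_{o\text{ on }\M_i}\ \sum_{s'\ge s}x_{o,s'}&\le H&&\text{for every $i$ and $s\in\textstyle\bigcup_jS_j$},\label{lp:machine}\\
\sum_{o\text{ of }j}\ \sum_{s'\le s}x_{o,s'}&\le s-q_j+1&&\text{for every $j$ and $s\in S_j$}.\label{lp:job}
\end{align}
Since $|\bigcup_jS_j|\le N$, the program has polynomial size. Let $\Lambda$ be its optimal value.

For the rounding we group the operations into \textit{classes}. The operations of each job form a class. For each machine $\M_i$ and integer $b\ge0$, the operations on $\M_i$ whose jobs satisfy $b\ell\le q_j<(b+1)\ell$ form a class $\mathcal{C}_{i,b}$; empty classes are ignored. Each operation lies in two classes. The possible tails in $\mathcal{C}_{i,b}$ belong to
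\[
I_b=\{b\ell,\dots,(b+2)\ell-1\},
\]
so in every class they lie among $2\ell$ consecutive integers.

\vspace{1ex}
\texttt{ALGORITHM STABLE LIST}
\begin{enumerate}
\item Compute an optimal solution $x$ of (\ref{lp:one})--(\ref{lp:job}).
\item Round $x$ to one tail $\theta(o)$ per operation, by applying Lemma~\ref{lem:round} below to these classes with $k=2\ell$.
\item Let $\sigma$ list the operations by non-increasing tails, with ties broken arbitrarily.
\item Return the stable list schedule of $\sigma$.
\end{enumerate}

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:lp}
$\Lambda\le\Lpre$.
\end{lemma}

\begin{proof}
Take a preemptive schedule with maximum lateness $H$. Job $j$ is processed within $[0,H-q_j]$, so $H>s$ for every $s\in S_j$. Let $o$ be an operation of $j$. For $s=\max S_j$, let $x_{o,s}$ be the amount of $o$ processed before time $H-s$. For the other $s\in S_j$, let it be the amount processed in $[H-s-1,H-s]$. Then (\ref{lp:one}) holds.

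The sum in (\ref{lp:machine}) counts only work done by $\M_i$ in $[0,H-s]$, so (\ref{lp:machine}) holds. If $s=\max S_j$, both sides of (\ref{lp:job}) equal $p_j$. Otherwise its left side is the work done on $j$ in $[H-s-1,H-q_j]$, an interval of length $s-q_j+1$.
\end{proof}

The next lemma uses iterated rounding in the manner of \cite{BF,KK,BK,JRS}. We relax the constraints of each class at its own pace, so that the error does not depend on the size of the instance.

\begin{lemma}\label{lem:round}
Consider a finite set of items, each item $o$ having a rational probability distribution $(x_{o,s})_s$ with finite support in the integers. Consider also a family of classes of items. Suppose that each item lies in at most two classes, and that for each class the supports of its items lie in a common interval of $k$ integers. Then we can choose in polynomial time a value $\theta(o)$ in the support of each item so that, for every class $\mathcal{C}$ and integer $s$,
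\[
\Big|\,\#\{o\in\mathcal{C}:\theta(o)\le s\}-\sum_{o\in\mathcal{C}}\sum_{s'\le s}x_{o,s'}\Big|\le D,
\qquad\text{where }D=8(1+\log_{4/3}k).
\]
The left side is zero when $s$ is outside the interval of $\mathcal{C}$.
\end{lemma}

\begin{proof}
We modify a vector $y\ge0$, initially equal to $x$. A variable equal to $0$ or $1$ is never changed again; the other variables are called \textit{fractional}. Each class has a set of \textit{checkpoints}, initially the $k$ integers of its interval. We maintain $\sum_sy_{o,s}=1$ for each item, and
\begin{equation}\label{eq:check}
\sum_{o\in\mathcal{C}}\sum_{s'\le s}(y_{o,s'}-x_{o,s'})=0
\end{equation}
for each class $\mathcal{C}$ and each of its checkpoints $s$.

Let $F$ be the number of fractional variables. Let $f_{\mathcal{C}}$ be the number of those belonging to items of $\mathcal{C}$, and let $c_{\mathcal{C}}$ be the number of checkpoints of $\mathcal{C}$. Note that $\sum_{\mathcal{C}}f_{\mathcal{C}}\le2F$. While $F>0$ we apply one of two steps.

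\textit{Thinning.} Suppose that some class has $0<f_{\mathcal{C}}\le4c_{\mathcal{C}}$. Let $s_1<\dots<s_c$ be its checkpoints, and put $s_0=-\infty$. Call an index $h\in\{1,\dots,c\}$ \textit{light} if at most $8$ fractional variables $y_{o,s}$ satisfy $o\in\mathcal{C}$ and $s_{h-1}<s\le s_h$. At most $4c/9$ indices are not light. Hence there are at least $c/4$ light indices of the same parity. We delete the corresponding checkpoints.

\textit{Moving.} Otherwise, $c_{\mathcal{C}}<f_{\mathcal{C}}/4$ whenever $f_{\mathcal{C}}>0$. So fewer than $F/2$ of the equations~(\ref{eq:check}) involve a fractional variable. An item with a fractional variable has at least two of them, so at most $F/2$ item equations involve one. Thus the $F$ fractional variables are subject to fewer than $F$ equations. We move them to a vertex of the polytope that these equations define in $[0,1]^F$. This decreases $F$.

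Each step deletes a checkpoint or fixes a variable. The right-hand sides are sums of entries of $x$ and integers, so the procedure is polynomial. The final vector is integral and defines $\theta$.

Fix a class $\mathcal{C}$, and let $\varepsilon(s)$ be the final value of the left side of~(\ref{eq:check}), for any $s$. It is zero outside the interval of $\mathcal{C}$, including at $-\infty$, and at every checkpoint that is never deleted. A thinning keeps at most three quarters of the checkpoints, so $\mathcal{C}$ is thinned at most $1+\log_{4/3}k$ times.

Consider a thinning that deletes $s_h$. At that moment (\ref{eq:check}) holds at $s_h$ and at $s_{h-1}$. Afterwards at most $8$ variables of $\mathcal{C}$ with $s_{h-1}<s\le s_h$ can change, each by less than $1$. Therefore
\[
|\varepsilon(s_h)|\le|\varepsilon(s_{h-1})|+8.
\]
By the parity condition, $s_{h-1}$ is $-\infty$, or is never deleted, or is deleted in a strictly later thinning. Backward induction on the thinnings of $\mathcal{C}$ gives $|\varepsilon(s)|\le D$ for all $s$.
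\end{proof}

\begin{theorem}\label{thm:main}
For the unit-time open shop without release dates, Algorithm \texttt{STABLE LIST} runs in polynomial time and returns a schedule with
\[
\Lmax\le\Lambda+58\log_2\ell+82\le\Lpre+58\log_2\ell+82.
\]
In particular, $O|p_{ij}\in\{0,1\}|\Lmax$ can be approximated with absolute error $O(\log m)$.
\end{theorem}

\begin{proof}
All four steps are polynomial. Let $o$ be an operation of job $j$ on $\M_i$, and let $s=\theta(o)\in S_j$.

Every operation counted by $P_\sigma(o)$ has tail at least $s$. Apply Lemma~\ref{lem:round} at $s-1$ and take complements. In each class $\mathcal{C}_{i,b}$, the number of tails that are at least $s$ exceeds its fractional value by at most $D$. The two are equal unless $s-1\in I_b$, which holds for at most two values of $b$. Summing over $b$ and using (\ref{lp:machine}), we get
\[
P_\sigma(o)\le\Lambda-s+2D.
\]
The operation $o$ and the operations of $j$ after it in $\sigma$ all have tail at most $s$. By (\ref{lp:job}) and Lemma~\ref{lem:round}, there are at most $s-q_j+1+D$ of them. Hence
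\[
Q_\sigma(o)\le s+D.
\]
It follows that $B(\sigma)\le\Lambda+3D$, where $3D=24(1+\log_{4/3}(2\ell))\le58\log_2\ell+82$. We conclude by Proposition~\ref{prop:stable} and Lemma~\ref{lem:lp}. Finally, $\ell\le m$ when $p_{ij}\in\{0,1\}$.
\end{proof}

\subsection{Two Consequences}

The guarantee can be obtained for all jobs at once.

\begin{corollary}
Given a preemptive schedule of a unit-time open shop without release dates, with completion times $C_j$, we can find in polynomial time a schedule in slots that completes every job $j$ by time $\lceil C_j\rceil+58\log_2\ell+82$.
\end{corollary}

\begin{proof}
Put $H=\max_j\lceil C_j\rceil$ and $q_j=H-\lceil C_j\rceil$. Then $\Lpre\le H$, and Theorem~\ref{thm:main} applies.
\end{proof}

We can also measure the quality of the elementary lower bounds. Applying Jackson's rule to each machine separately gives the bound
\[
R=\max_{i,j}\Big(q_j+\sum_{j':\,q_{j'}\ge q_j}p_{ij'}\Big),\qquad\text{with }P\le R\le\Lpre.
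\]

\begin{theorem}\label{thm:jackson}
For all integer processing and delivery times, without release dates,
\[
\Lpre\le(1+1/\mathrm{e})\max\{R,Q\}.
\]
No smaller constant is valid for all $m$.
\end{theorem}

\begin{proof}
Let $Z=\max\{R,Q\}$ and $d_j=Z-q_j$. Then $p_j\le d_j\le Z$. Moreover $\sum_{j:d_j\le z}p_{ij}\le\min\{z,Z\}$ for every $i$ and every $z\ge0$.

Set $x_{o,s}=1/p_j$ for each operation $o$ of $j$ and each $s\in S_j$. This satisfies (\ref{lp:one}) and (\ref{lp:job}). Fix $s\in\bigcup_jS_j$ and put $t=Z-s$, so that $1\le t\le Z$. If $q_j<s$, an operation $o$ of $j$ satisfies
\[
\sum_{s'\ge s}x_{o,s'}=\max\Big\{0,\,1-\frac{s-q_j}{p_j}\Big\}\le1-\frac{s-q_j}{d_j}=\frac{t}{d_j}.
\]
If $q_j\ge s$, this sum is $1$ and $t/d_j\ge1$. So the double sum in (\ref{lp:machine}) is at most
\[
\sum_jp_{ij}\min\Big\{1,\frac t{d_j}\Big\}
=\int_0^1\sum_{j:\,d_j\le t/y}p_{ij}\,dy
\le\int_0^1\min\Big\{\frac ty,Z\Big\}\,dy
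=t+t\ln\frac Zt .
\]
Since $t\ln(Z/t)\le Z/\mathrm{e}$, we obtain $\Lambda\le(1+1/\mathrm{e})Z$. Now multiply all data by an integer $a$. Theorem~\ref{thm:main} gives $a\Lpre\le(1+1/\mathrm{e})aZ+O(\log(a\ell))$. Dividing by $a$ and letting $a\to\infty$ proves the inequality.

For tightness we use rational data, which can be scaled to integers. Fix a rational $\rho\in(0,1)$ and an integer $k\ge1$. Put $\delta=(1-\rho)/k$ and $z_h=\rho+h\delta$ for $h=1,\dots,k$, and choose $m$ so that every $m\delta/z_h$ is an integer. Each machine has a job of its own, with length $\rho$ and delivery time $1-\rho$. For each $h$ there are also $m\delta/z_h$ jobs of type $h$, with processing time $z_h/m$ on every machine and delivery time $1-z_h$. Then $R=Q=1$.

Suppose that $\Lpre=1+\lambda$. A job of length $z$ must end by time $z+\lambda$, so every job receives at least $\rho$ units of processing before time $\rho+\lambda$. Thus $m(\rho+\lambda)\ge m\rho+\rho\sum_hm\delta/z_h$, that is, $\lambda\ge\rho\sum_h\delta/z_h$. As $k\to\infty$, the right side tends to $\rho\ln(1/\rho)$. This is arbitrarily close to $1/\mathrm{e}$ for $\rho$ close to $1/\mathrm{e}$.
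\end{proof}

\section{Release Dates}\label{sec:release}

In this section each job $j$ of the unit-time open shop also has an integer release date $r_j\ge0$.

\subsection{An Upper Bound}

The following proposition is the block rounding of Rohwedder and Schnaars~\cite{RS}, adapted to our objective. We include it to match the lower bound.

\begin{proposition}\label{prop:sqrt}
With release dates, a schedule with $\Lmax\le\Lpre+O(\sqrt{\Lpre})$ can be found in polynomial time.
\end{proposition}

\begin{proof}
A schedule that never leaves a slot empty while a released operation is waiting has $C_j\le r_j+N$. This suffices if $\max_j(r_j+q_j)\ge N^2$.

Otherwise $\Lpre\le N^2+N$. By linear programming, find the least integer $H$ such that each operation of each job $j$ can be assigned fractionally to the slots $r_j<t\le H-q_j$, with load at most $1$ per slot on every job and machine. Then $H\le\lceil\Lpre\rceil$. Let $\tau=\lceil\sqrt H\rceil$, and for $b=1,\dots,\tau$ merge the slots $(b-1)\tau+1,\dots,b\tau$ into block $b$. We get a fractional assignment to blocks in which each job and machine has load at most $\tau$ per block.

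We round it by moving steps as in Lemma~\ref{lem:round}, preserving only the loads that involve at least five fractional variables. With $F>0$ fractional variables there are at most $F/2+2F/5<F$ equations, so the process reaches an integral assignment. All its loads are at most $\tau+4$. By K\H{o}nig's theorem, the operations of block $b$ can be scheduled in $[(\tau+4)b,(\tau+4)(b+1)]$. If job $j$ has an operation in block $b$, then $r_j<b\tau$ and $(b-1)\tau<H-q_j$. So the release dates are respected and $\Lmax\le H+6\tau+4$.
\end{proof}

\subsection{A Matching Lower Bound}

The idea is to make the same machines and jobs take part in $K$ separate hard problems. Each problem that is not solved exactly causes idle time, and this time cannot be recovered later.

A \textit{3CNF-5 formula} has exactly three distinct variables in each clause, and each variable occurs in exactly five clauses. Feige~\cite{Feige} proved that there are a constant $\gamma>0$ and a polynomial reduction from satisfiability to 3CNF-5 formulas with the following property. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to \textit{$\gamma$-unsatisfiable} ones, in which every assignment violates at least a fraction $\gamma$ of the clauses.

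We pass through a problem of the kind studied in~\cite{EIS}. A \textit{timetable} is a bipartite graph with vertex set $W=U\cup V$ and edge set $E$, together with a set $A(w)$ of colours for each vertex $w$. A \textit{partial colouring} gives some edges $uv$ a colour in $A(u)\cap A(v)$, with distinct colours on adjacent edges. The \textit{defect} is the least possible number of uncoloured edges. A \textit{fractional colouring} gives every edge $uv$ a probability distribution on $A(u)\cap A(v)$, so that each colour has total weight at most $1$ at each vertex.

\begin{lemma}\label{lem:timetable}
Fix an integer $K\ge1$. From a 3CNF-5 formula we can build in polynomial time a timetable with $110K$ colours such that:
\begin{enumerate}
\item $|A(w)|\le6K$ for all $w$, and a fractional colouring exists;
\item if the formula is satisfiable, the defect is $0$;
\item if the formula is $\gamma$-unsatisfiable, the defect is at least $\gamma K|W|/20$.
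\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the number of clauses. We first build a timetable $G_0$ with $55$ colours, divided into $11$ palettes of five colours. We write $W_0$ for its vertex set and $A_0$ for its colour sets. A variable shares a clause with at most $10$ others. So we can greedily give each variable a palette in such a way that the variables of a clause get different palettes.

A variable $\xi$ with palette $\{c_1,\dots,c_5\}$ has a vertex $u_\xi\in U$, whose colour set is this palette. Indices are taken modulo $5$. A clause $\psi$ has two vertices $u_\psi\in U$ and $v_\psi\in V$, joined by an edge. If the $h$th occurrence of $\xi$ is in $\psi$, we add the edge $u_\xi v_\psi$. On this edge, $c_h$ means that $\xi$ is true and $c_{h+1}$ means that $\xi$ is false. The set $A_0(v_\psi)$ consists of the six colours thus associated with the occurrences in $\psi$. The set $A_0(u_\psi)$ consists of the three of them that make the corresponding literal false. Note that $A_0(u_\xi)\cap A_0(v_\psi)=\{c_h,c_{h+1}\}$ and $|W_0|=13\mu/5\le4\mu$.

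The uniform distributions form a fractional colouring, since a colour has weight $1$ at $u_\xi$ and at most $1/2+1/3$ at the other vertices. A satisfying assignment properly colours the edges $u_\xi v_\psi$, and a true literal of $\psi$ leaves a colour free for $u_\psi v_\psi$.

Conversely, take a partial colouring with $b$ uncoloured edges. Suppose that the five edges at $u_\xi$ are coloured. If the $h$th uses $c_{h+1}$, the next must use $c_{h+2}$, and so on cyclically. Hence the five edges agree on a truth value for $\xi$. Give the remaining variables arbitrary values. A clause $\psi$ is satisfied if $u_\psi v_\psi$ and all the edges at its three variables are coloured. Thus at most $5b$ clauses are violated. For a $\gamma$-unsatisfiable formula, $b\ge\gamma\mu/5\ge\gamma|W_0|/20$.

We now superpose copies of $G_0$. Let $W=W_0\times\{0,1\}^K$. The colours are the triples $(c,\kappa,\beta)$, where $c$ is a colour of $G_0$, $1\le\kappa\le K$ and $\beta\in\{0,1\}$. Put
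\[
A(w,z)=\{(c,\kappa,z_\kappa):c\in A_0(w),\ 1\le\kappa\le K\}.
\]
Let $z^{(\kappa)}$ be the vector that agrees with $z$ in coordinate $\kappa$ and differs from it in all the others. For each pair $(\kappa,z)$ we create a copy of $G_0$, by joining $(u,z)$ to $(v,z^{(\kappa)})$ for every edge $uv$ of $G_0$ with $u\in U$. The colours common to these two vertices are exactly the $(c,\kappa,z_\kappa)$ with $c\in A_0(u)\cap A_0(v)$.

Copies with the same $\kappa$ have no vertex in common, and copies with different $\kappa$ use different colours. So the $K2^K$ copies are coloured independently, both integrally and fractionally. In particular the defect is $K2^K$ times that of $G_0$. Since $|W|=2^K|W_0|$, the three statements follow.
\end{proof}

The next lemma enforces the sets $A(w)$ in a way that survives a large delay.

\begin{lemma}\label{lem:shop}
Consider a timetable given by Lemma~\ref{lem:timetable}, and let $H=110K^2$. We can build in polynomial time a unit-time open shop with release dates such that:
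\begin{enumerate}
\item $\Lpre=H$, and $\Lopt=H$ if the defect is $0$;
\item if $\Lopt=H+\lambda$, the defect is at most $13\lambda|W|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the colours $1,\dots,110K$. \textit{Phase} $c$ consists of the $K$ slots $t(c,a)=(c-1)K+a$, for $a=1,\dots,K$. Below, $u$ denotes a vertex of $U$ and $v$ a vertex of $V$.

For every vertex $w$ and every $a\in\{1,\dots,K\}$, we create a machine $M_{w,a}$ and a job $J_{w,a}$ with release date $0$ and delivery time $0$. The rest of the instance is as follows.
\begin{itemize}
\item Job $J_{w,a}$ has $H-|A(w)|$ \textit{filler} operations on $M_{w,a}$.
\item For each edge $uv$, job $J_{u,a}$ has an \textit{edge} operation $(uv,a)$ on $M_{v,a}$.
\item For each $u$ and $c\in A(u)$, there is a job $X_{u,c}$ with release date $(c-1)K$ and delivery time $H-cK$. For each $a$, it has a \textit{signal} operation $(u,c,a)$ on $M_{u,a}$.
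\item For each $v$ and $c\in A(v)$, there is a machine $Y_{v,c}$. For each $a$, job $J_{v,a}$ has a \textit{signal} operation $(v,c,a)$ on $Y_{v,c}$.
\item Each machine $Y_{v,c}$ has two \textit{guard} jobs, which use no other machine. The first has $(c-1)K$ operations, release date $0$ and delivery time $H-(c-1)K$. The second has $H-cK$ operations, release date $cK$ and delivery time $0$. Empty jobs are omitted.
\end{itemize}
Each machine $M_{u,a}$ and each job $J_{v,a}$ has exactly $H$ operations, all of them fillers or signals. In particular $\Lpre\ge H$.

\textit{First statement.} Perform the signal $(w,c,a)$ in slot $t(c,a)$. Perform the fillers of $J_{w,a}$ in the slots of $\{1,\dots,H\}$ other than the $t(c,a)$ with $c\in A(w)$. Run the two guards of $Y_{v,c}$ in $[0,(c-1)K]$ and $[cK,H]$. In slot $t(c,a)$, job $J_{u,a}$ is still free if $c\in A(u)$, and machine $M_{v,a}$ is still free if $c\in A(v)$.

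Given a colouring of all the edges, perform $(uv,a)$ in slot $t(c,a)$, where $c$ is the colour of $uv$. This is a schedule with $\Lmax=H$. Given a fractional colouring, split $(uv,a)$ among the slots $t(c,a)$ according to its distribution. Each job and each machine then has at most one unit of work in each slot. A preemptive open shop has optimal makespan equal to its largest job or machine load~\cite{GS}, so this work fits in the slot. Hence $\Lpre=H$.

\textit{Second statement.} Take a schedule with $\Lmax=H+\lambda$. It uses only the slots $1,\dots,H+\lambda$. Each $M_{u,a}$ and each $J_{v,a}$ is idle in exactly $\lambda$ of them.

Call a signal $(w,c,a)$ \textit{misplaced} if it is not performed in phase $c$. Job $X_{u,c}$ runs within $[(c-1)K,cK+\lambda]$, so at most $\lambda$ of its signals are misplaced. On $Y_{v,c}$, the first guard occupies all but $\lambda$ of the first $(c-1)K+\lambda$ slots, and the second guard occupies all but $\lambda$ of the slots after phase $c$. So at most $2\lambda$ signals on $Y_{v,c}$ are misplaced. In total at most $2\lambda\sum_w|A(w)|\le12\lambda K|W|$ signals are misplaced. Fix a value of $a$ for which at most $12\lambda|W|$ signals $(w,c,a)$ are misplaced.

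Consider the slot in which an edge operation $(uv,a)$ is performed. Job $J_{u,a}$ is busy with this operation, so machine $M_{u,a}$ cannot be performing a filler. It is therefore idle or performing a signal. Likewise machine $M_{v,a}$ is busy, so job $J_{v,a}$ is idle or performing a signal. Suppose that both perform signals and neither signal is misplaced. Then these signals are $(u,c,a)$ and $(v,c,a)$, where $c$ is the phase containing the slot. Thus $c\in A(u)\cap A(v)$, and we give $uv$ the colour $c$. In all other cases we leave $uv$ uncoloured.

For this value of $a$, the operations of the edges at a vertex $w$ share a job or a machine, so they lie in distinct slots. An edge of colour $c$ at $w$ lies in the slot of the single signal $(w,c,a)$, so there is at most one such edge. We thus have a partial colouring. Charge each uncoloured edge $uv$ to the idle slot of $M_{u,a}$ or $J_{v,a}$, or to the misplaced signal, that prevented its colouring. Since the edges at a vertex lie in distinct slots, nothing is charged twice. Hence at most $\lambda|W|+12\lambda|W|$ edges are uncoloured.
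\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\alpha>0$ such that the following holds for the unit-time open shop with release dates, repeated visits to a machine being allowed.
\begin{enumerate}
\item Unless \texttt{P=NP}, there is no constant $\beta$ for which a polynomial algorithm guarantees $\Lmax\le\Lopt+\alpha\sqrt{\Lopt}+\beta$.
\item There are instances with arbitrarily large $\Lpre$ and $\Lopt\ge\Lpre+\alpha\sqrt{\Lpre}$.
\end{enumerate}
Thus Proposition~\ref{prop:sqrt} is tight up to a constant factor.
\end{theorem}

\begin{proof}
Let $\alpha=\gamma/5720$, and combine Lemmas~\ref{lem:timetable} and~\ref{lem:shop}. Every formula gives $\Lpre=H$, and a satisfiable formula gives $\Lopt=H$. Since $\sqrt H<11K$, a $\gamma$-unsatisfiable formula gives
\[
\Lopt-H\ge\frac{\gamma K}{260}\ge2\alpha\sqrt H.
\]
Given $\beta$, fix $K$ so large that $\alpha\sqrt H>\beta$. The reduction is polynomial because $K$ is a constant. An algorithm with the stated guarantee returns a value below $H+2\alpha\sqrt H$ for satisfiable formulas, and cannot do so for $\gamma$-unsatisfiable ones. It would therefore decide satisfiability. For the second statement, fix one $\gamma$-unsatisfiable formula and let $K$ grow.
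\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the unit-time open shop, the makespan can be minimized exactly. Delivery times cost an absolute error of at most $O(\log\Lopt)$. Delivery times together with release dates cost $\Theta(\sqrt{\Lopt})$, unless \texttt{P=NP}.

Three questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:main} can be replaced by a constant. We do not know whether release dates force a polynomial error when $p_{ij}\in\{0,1\}$. Finally, stable list scheduling relies on all running operations ending together, and it would be interesting to obtain a similar guarantee for non-preemptive operations of unequal lengths.

\end{document}
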